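\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf What the server content reveals about an infinite-buffer batch-size-dependent
service queue: D-$MAP/G_n^{(a,b)}/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We ask what can be recovered about a stable
D-$MAP/G_n^{(a,b)}/1$ queue from the sizes of its successive batches, when times, queue
lengths and arrival phases are all unobserved. We assume that the no-arrival matrix is
primitive, that the queue length is unbounded, and that no partial batch is stochastically
slower than a full one. Among queues with at most $m$ phases, the batch sizes then determine
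the traffic intensity whenever the service rule allows $2m+2$ or more sizes. If the arrival
process is known, they determine the whole service-time distribution of a full batch. Three
sizes suffice, for any number of phases, among queues whose two largest batch sizes share a
service-time distribution. Three sizes also suffice among queues with Bernoulli arrivals,
where the arrival rate is determined as well. Two sizes do not: we construct a continuum of
Bernoulli queues with different traffic intensities and the same batch-size process. For
Bernoulli arrivals and negative binomial service of full batches, we also find the threshold
at which the service times of partial batches become identifiable.

\medskip
\noindent{\bf Keywords:} Batch-size dependent, Discrete-time, General bulk service,
Identifiability, Markovian arrival process, Server content.

\section{Introduction}
Under the general bulk service rule of Neuts \cite{neuts}, a server takes at least $a$ and at
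most $b$ customers at a time. In group testing and in packet transmission, the duration of a
service also depends on the number taken. Such queues have been analyzed under correlated
arrivals by Claeys et al.\ \cite{claeys} and Pradhan and Gupta \cite{pg}. Gupta et al.\
\cite{gkpb} obtained the joint distribution of queue and server content for the
D-$MAP/G_n^{(a,b)}/1$ queue. These works take the arrival process and the service times as
given.

Of the two contents, the server content is the easier to observe. A laboratory records the
size of each pool even if it never counts the waiting samples. We call the sequence of batch
sizes the \emph{record} of the queue, and ask whether it determines the load and the service
times. The record has no clock. It shows all queue lengths up to $a$ as one symbol, and all
queue lengths from $b$ upwards as another. Its marginal distribution has only $b-a$ free
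parameters, so any further information must come from serial dependence.

Inference for queues is surveyed by Asanjarani et al.\ \cite{survey}. Ross \cite{ross}
studied identifiability from the queueing process itself. Goyal and Harris \cite{gh}
estimated state-dependent service times from queue lengths at departures, and von
Rohrscheidt and Wichelhaus \cite{rw} used these lengths together with departure times.
Recent work uses workload samples (Jacobovic and Kobzantsev \cite{jk}) or utilization data
(Li et al.\ \cite{li}). The results closest to our question concern random walks. Chaumont
and Doney \cite{cd} proved in many cases, and Kwa\'snicki \cite{kw} in general, that one
space-time Wiener--Hopf factor determines a non-degenerate random walk. Larsen
\cite{larsen} studied the corresponding question for return probabilities. A run of full
batches is a first passage of a Markov-modulated walk, but the record does not show its
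Wiener--Hopf factor. The run starts from an unknown distribution, created by a different
service time. Its end point is censored, and the phase is hidden. We know of no earlier
identifiability result for this kind of observation.

In this paper we work under a condition on the record, called regularity. It holds whenever
the queue length is unbounded and no partial batch is stochastically slower than a full one.
With the standing assumptions of Section~\ref{sec2}, we show that a regular record
determines the traffic intensity, and also the full-batch service time if the arrival
process is known, within each of the following classes:
\begin{itemize}
\item all queues with at most $m$ phases, if $b-a+1\ge 2m+2$ (Theorem~\ref{t1});
\item all queues in which sizes $b-1$ and $b$ have the same service-time distribution, if
$b-a+1\ge3$ (Theorem~\ref{t2});
\item all queues with Bernoulli arrivals, if $b-a+1\ge3$. Here the arrival rate need not be
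known, because it is determined too (Theorem~\ref{t3}).
\end{itemize}
These results need no parametric form and no moment beyond the mean. The main step is to
show that, at its dominant singularity, the vector generating function (VGF) of a run is
singular in one direction only. That direction does not depend on how the run started.
Expanding it at the origin then yields the dominant root of the characteristic equation.

Section~\ref{sec2} describes the model and Section~\ref{sec3} analyzes the runs of full
batches. Section~\ref{sec4} proves the general theorem. Section~\ref{sec5} treats special
cases, including the service times of partial batches, and Section~\ref{sec6} lists the
performance measures obtained. The examples of Section~\ref{sec7} show that neither the
third batch size nor regularity can be dropped from Theorem~\ref{t3}.

\section{Model description, assumptions and notations}\label{sec2}
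The model is that of \cite{gkpb}, with known thresholds $1\le a<b$.
\begin{itemize}
\item \textbf{Arrival process:} The D-MAP has non-negative $m\times m$ matrices $C$ (no
arrival) and $D\ne0$ (one arrival), with $C+D$ stochastic, and arrival rate $\lambda$. We
assume throughout that $C$ is primitive, as in both examples of \cite{gkpb}.
\item \textbf{Service rule:} The server waits until $a$ customers are present and takes at
most $b$. A batch is \emph{full} if it has size $b$, and \emph{partial} otherwise.
\item \textbf{Service process:} A batch of size $r$ needs $V_r\ge1$ slots, with
$\E V_r<\infty$ and $S_r(y)=\E y^{V_r}$. The arrivals during this service have matrix
generating function $A_r(x)=\sum_nA_{r,n}x^n=S_r(C+Dx)$.
\item \textbf{Stability:} We assume $\rho=\lambda\E V_b/b<1$.
\item \textbf{Observation:} Let $Q_k$ and $J_k$ be the queue length and the phase at the
$k$th departure. The next batch has size $B_{k+1}=\min\{\max(Q_k,a),b\}$. The chain
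$(Q_k,J_k)$ is in steady state, which is unique because some state $(0,i)$ can be reached
from every state. The record is $(B_k)$. Two queues have the \emph{same record} if these
processes have the same law. By ergodicity, one infinite sample path determines that law.
\end{itemize}
A tilde marks the quantities of a second queue. The columns of ones of lengths $m$ and $mb$
are $\be$ and $\one$, and $c$ denotes a positive constant that may change. The queue is
\emph{unbounded} if the stationary $Q_0$ has unbounded support.

For $x\ge0$, let $\gamma(x)$ be the Perron root of $C+Dx$, and let $\eta(x)$ be a positive
right eigenvector. Put
\[
\kappa(x)=S_b(\gamma(x))\in(0,\infty].
\]
The function $\gamma$ is analytic and strictly increasing on $[0,\infty)$, with
$\gamma(1)=1$ and $\gamma'(1)=\lambda$. Hence $\kappa$ is analytic on $[0,1)$ and
\begin{equation}\label{rho}
\rho=\kappa'(1-)/b .
\end{equation}
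If the D-MAP is known, then $\kappa$ gives $S_b$ on an interval, and so gives the law of
$V_b$.

For large $k$, every entry of $(C+Dx)^k$ has positive coefficients at $x^0$ and $x^1$. Thus
$|(C+Dx)^k|<(C+D|x|)^k$ entrywise for complex $x\notin[0,\infty)$. It follows that the
spectral radius satisfies
\begin{equation}\label{spr}
\operatorname{spr}A_b(x)<\kappa(|x|)\qquad\text{if }x\notin[0,\infty)\text{ and }
\kappa(|x|)<\infty .
\end{equation}

Let $\tau=\min\{k\ge0:Q_k<b\}$, the number of full batches at the start of
$B_1,B_2,\dots$. Define
\[
t(z)=\E[z^\tau\mid B_0<b],
\]
and let $\zeta\ge1$ be its radius of convergence. We call the record \emph{regular} if
$\zeta<\infty$ and $t(\zeta)<\infty$. This is a property of the record alone, so it needs
to be checked for only one of two queues with the same record. We use Pringsheim's theorem
\cite[Theorem IV.6]{fs}: a power series with non-negative coefficients and finite positive
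radius of convergence $\zeta$ has no analytic continuation to a neighbourhood of $\zeta$.
Consequently, \emph{for a regular record $t$ is not meromorphic at $\zeta$}.

\section{Analysis of the model}\label{sec3}
\subsection{Runs of full batches}
Write $\E_{n,i}$ for expectation given $(Q_0,J_0)=(n,i)$. Let $H_n(z)$ be the $m\times mb$
matrix with entries
\[
[H_n(z)]_{i,(j,l)}=\E_{n,i}[z^\tau;\,Q_\tau=j,\ J_\tau=l],\qquad 0\le j<b .
\]
Split $H_b$ into $m\times m$ blocks $(G_0,\dots,G_{b-1})$. Let $X(z)$ be the square matrix
with block rows $H_1,\dots,H_b$. This block companion matrix is a generating-function
version of the one used by Gail et al.\ \cite{ght}. Stopping at the first level below $b+1$,
and conditioning on the first service, give respectively
\begin{equation}\label{rec}
H_{n+1}=H_nX,\qquad H_{n+b}=z\sum_{k\ge0}A_{b,k}H_{n+k},\qquad n\ge0 .
\end{equation}
Let $Y_n$ be the row vector with entries $\Pr(Q_0=n,J_0=i\mid B_0<b)$, and put
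\[
Y(x)=\sum_nY_nx^n,\qquad F(z)=\sum_nY_nH_n(z).
\]
Then $F$ is the VGF of a run, and $t=F\one$. A partial batch empties the queue when its
service starts. Hence $Y(x)=\sum_{r<b}\nu_rA_r(x)$ for some non-negative row vectors
$\nu_r$.

\begin{lemma}\label{l1}
Let $z>0$ and suppose that $X(z)$ is finite. Then $X(z)$ is primitive. Its Perron root
$\xi=\xi(z)$ and its right Perron vector $\chi=(\xi^j\eta(\xi))_{0\le j<b}$ satisfy
\begin{equation}\label{root}
\xi^b=z\kappa(\xi),\qquad H_n\chi=\xi^n\eta(\xi).
\end{equation}
\end{lemma}
\begin{proof}
We have $G_0\ge zS_b(C)$, and $S_b(C)$ is primitive. So the companion matrix $X$ is
irreducible. An eigenvector for an eigenvalue $x$ has the form $\chi=(x^j\eta)_j$ with
$\eta\ne0$. By \eqref{rec}, $H_n\chi=x^n\eta$ and $x^b\eta=z\sum_kA_{b,k}x^k\eta$. For the
Perron root we have $\eta>0$. Then $A_b(\xi)$ is finite and $\eta$ is its Perron vector,
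which proves \eqref{root}. For any other eigenvalue $x$ of modulus $\xi$, the number
$x^b/z$ would be an eigenvalue of $A_b(x)$ of modulus $\kappa(|x|)$. This contradicts
\eqref{spr}.
\end{proof}

\begin{lemma}\label{l2}
If the queue is unbounded and $t(z)<\infty$ for some $z\ge1$, then $X(z)$ is finite. If the
record is regular, then $X(\zeta)$ is finite.
\end{lemma}
\begin{proof}
Started from $Y$, the chain reaches arbitrarily high levels before $\tau$ with positive
probability. So $\E_{n,i}z^\tau<\infty$ for pairs $(n,i)$ with $n$ arbitrarily large. Fix
$k$ with $S_b(C)^k>0$. Then $k$ services without arrivals can lead from $(n,i)$ to
$(n-kb,l)$ for every $l$, whence $\E_{n-kb,l}z^\tau<\infty$. Since $\E_{n,l}z^\tau$ is
non-decreasing in $n$, the matrix $H_b(z)$ is finite. Finally, a bounded queue has rational
$t$, so a regular record comes from an unbounded queue.
\end{proof}

\begin{lemma}\label{l3}
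Suppose that the queue is unbounded and that $V_r\le_{\rm st}V_b$ for all $r<b$. Then the
record is regular, and $\zeta=\max_{x>0}x^b/\kappa(x)$.
\end{lemma}
\begin{proof}
There are $\ell$ and $i$ such that $[A_b(x)^\ell]_{ii}\ge cx^{\ell b+1}$ for $x\ge1$. If
$V_b$ is unbounded, take $\ell=1$: the degrees of the entries of $(C+Dx)^k$ tend to infinity
with $k$. Otherwise all $V_r$ are bounded, so runs of full batches must be able to raise the
queue by arbitrarily large amounts in bounded steps. Splitting the phase path of such a run
into cycles and fewer than $m$ other steps gives a cycle with positive gain, as required.

Hence $\kappa(x)^\ell\ge cx^{\ell b+1}$ for $x\ge1$. The upper semicontinuous function
$x^b/\kappa(x)$ therefore tends to $0$ at $0$ and at $\infty$, and attains a maximum
$z_*\ge1$ at some $x_*$. By Lemmas~\ref{l1} and \ref{l2}, $t(z)=\infty$ for $z>z_*$.

The process $z_*^kx_*^{Q_k}\eta_{J_k}(x_*)$, stopped at $\tau$, is a non-negative
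martingale. Fatou's lemma gives
\[
t(z_*)\le c\,Y(x_*)\eta(x_*)=c\sum_{r<b}S_r(\gamma(x_*))\,\nu_r\eta(x_*).
\]
This is finite because $S_r(\gamma(x_*))\le\max\{1,\kappa(x_*)\}$.
\end{proof}

\begin{remark}
Under the stochastic ordering, the queue is unbounded if $V_a$ is unbounded. It is also
unbounded if $D$ has a positive diagonal entry and $\Pr(V_a>b)>0$. Heavy tails, for which
$\zeta=1$, are allowed.
\end{remark}

\subsection{The VGF of a run at its dominant singularity}
Let $v(z)$ be the left Perron vector of $X(z)$, normalized by $v\one=1$. It involves only
$C$, $D$ and $V_b$. The next lemma separates it from the unknown starting distribution $Y$.

\begin{lemma}\label{l4}
Suppose that the record is regular. Then, on some interval $(\zeta-\varepsilon,\zeta]$, both
$v$ and $F-tv$ agree with functions analytic in a complex neighbourhood of $\zeta$.
\end{lemma}
\begin{proof}
Put $M_z(x)=x^bI-zA_b(x)$, which is analytic for $|x|<\xi(\zeta)$. The root $\xi(z)$ is
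continuous and strictly increasing on $(0,\zeta]$. Take $x=\xi(z)$ with $z$ slightly below
$\zeta$. Then the Perron root of $\zeta A_b(x)$ exceeds $x^b$, while by continuity its other
eigenvalues have modulus less than $x^b$. So $\det M_\zeta\not\equiv0$. Choose
$s_1<s<\xi(\zeta)$ such that all other eigenvalues of $X(\zeta)$ have modulus less than
$s_1$, and $M_\zeta$ is invertible on $|x|=s$.

Let $\mathcal A$ be the Banach space of $m$-component row functions that are continuous on
$|x|\le s$ and analytic inside, with the supremum norm. Polynomials are dense in
$\mathcal A$. For $z$ near $\zeta$, the map $h\mapsto hM_z$ is bounded below by the maximum
principle. So it is injective and its range $\mathcal R_z$ is closed. We identify a row
vector $P=(P_0,\dots,P_{b-1})$ of length $mb$ with the polynomial $\sum_jP_jx^j$, and write
$\mathcal P_0=\{P:P\one=0\}$.

\emph{Step 1: for real $z\le\zeta$ near $\zeta$, the rows of $x^nI-H_n(z)$ lie in
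$\mathcal R_z$.} We may assume $\xi=\xi(z)>s$. With $\delta_l$ the $l$th unit row vector, put
\[
f_k=\E_{n,i}\big[z^{\tau\wedge k}x^{Q_{\tau\wedge k}}\delta_{J_{\tau\wedge k}}\big],\qquad
h_k=\E_{n,i}\big[z^kx^{Q_k-b}\delta_{J_k};\,\tau>k\big].
\]
By \eqref{root} and the Markov property,
\[
\|h_k\|\le c\,\E_{n,i}\big[z^k\xi^{Q_k}\eta_{J_k}(\xi);\,\tau>k\big]
=c\,\E_{n,i}\big[z^\tau\xi^{Q_\tau}\eta_{J_\tau}(\xi);\,\tau>k\big]\longrightarrow0 .
\]
Hence $f_k$ tends in $\mathcal A$ to row $i$ of $H_n(z)$. Since $f_0=x^n\delta_i$ and
$f_k-f_{k+1}=h_kM_z$, the claim follows.

There are two consequences. First, $Y(\xi)\eta(\xi)=F\chi<\infty$, so we may sum against
$Y_n$. Second, we may divide by $\xi^n$ and let $n\to\infty$. Then $(x/\xi)^n\to0$ uniformly
on $|x|\le s$, while each row of $\xi^{-n}H_n=\xi^{-n}H_0X^n$ tends to a positive multiple of
$v$. Thus
\begin{equation}\label{inR}
Y-F(z)\in\mathcal R_z,\qquad v(z)\in\mathcal R_z .
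\end{equation}

\emph{Step 2: $\mathcal A=\mathcal R_\zeta\oplus\mathcal P_0$.} For $f\in\mathcal A$ with
Taylor coefficients $\hat f_n$, define
\[
\Lambda f=\sum_n\hat f_nH_n(\zeta)\big(I-\one v(\zeta)\big)\in\mathcal P_0 .
\]
Since $v(I-\one v)=0$, we have $H_n(I-\one v)=O(s_1^n)$. So $\Lambda$ is bounded, by
Cauchy's estimates. It is the identity on $\mathcal P_0$. By \eqref{rec} it annihilates the
rows of every $x^nM_\zeta$, and hence all of $\mathcal R_\zeta$. By Step 1 and \eqref{inR},
$f-\Lambda f\in\mathcal R_\zeta$ for polynomials $f$, and hence for all $f$. This proves the
decomposition.

\emph{Step 3: perturbation.} The operator $(h,P)\mapsto hM_z+P$ from
$\mathcal A\oplus\mathcal P_0$ to $\mathcal A$ is affine in $z$, and is invertible at $\zeta$
by Step 2. So it has an analytic inverse for complex $z$ near $\zeta$. In particular, the
projection $\Lambda_z$ onto $\mathcal P_0$ along $\mathcal R_z$ is analytic in $z$. Fix $P_*$
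with $P_*\one=1$. Both $v-P_*$ and $F-tv$ lie in $\mathcal P_0$. Therefore \eqref{inR} gives,
for real $z\le\zeta$ near $\zeta$,
\[
v(z)=P_*-\Lambda_zP_*,\qquad F(z)-t(z)v(z)=\Lambda_zY .\qedhere
\]
\end{proof}

For a finite word $\br=(r_1,\dots,r_\ell)$ of batch sizes, let $\beta_\br$ be the column
vector of length $mb$ with entries
\[
\beta_\br(j,i)=\Pr\big((B_1,\dots,B_\ell)=\br\mid Q_0=j,\ J_0=i\big).
\]

\begin{lemma}\label{l5}
If two queues have the same regular record, then
$v(z)\beta_\br=\tilde v(z)\tilde\beta_\br$ for every word $\br$ and all $0<z<\zeta$. The
numbers of phases may differ.
\end{lemma}
\begin{proof}
The function
$F\beta_\br=\E[z^\tau;\,(B_{\tau+1},\dots,B_{\tau+\ell})=\br\mid B_0<b]$ is the same for both
queues. Therefore
\[
t\,(v\beta_\br-\tilde v\tilde\beta_\br)=(\tilde F-t\tilde v)\tilde\beta_\br-(F-tv)\beta_\br .
\]
By Lemma~\ref{l4}, the right side and the factor multiplying $t$ are analytic at $\zeta$.
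Since $t$ is not meromorphic there, that factor vanishes identically near $\zeta$. It is
real-analytic on $(0,\zeta)$ because the Perron roots are simple, so it vanishes throughout.
\end{proof}

\subsection{Expansion at the origin}
Assume now that $b\ge a+2$. Write $v=(v_0,\dots,v_{b-1})$, and from here on normalize so
that $u:=v_{b-1}$ satisfies $u\be=1$. Since $b-1>a$, we have $v_{b-1}\be=v\beta_{(b-1)}$.
So Lemma~\ref{l5} remains true in this normalization. Put
\[
\sigma_j=(v_0+\dots+v_j)\be,\qquad g_j=(G_0+\dots+G_j)\be .
\]
For $j\ge a$ we have $\sigma_j=\sum_{r=a}^jv\beta_{(r)}$. Thus \emph{a regular record
determines $\sigma_a,\dots,\sigma_{b-1}$}.

The equation $vX=\xi v$ reads $\xi v_j=v_{j-1}+uG_j$, with $v_{-1}=0$. Summing gives
\begin{equation}\label{shift}
\xi\sigma_j-\sigma_{j-1}=ug_j,\qquad 1\le j\le b-1 .
\end{equation}
Since $\sigma_{b-2}=\sigma_{b-1}-1$, the last of these equations is
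\begin{equation}\label{last}
(1-\xi)\sigma_{b-1}=1-ug_{b-1}.
\end{equation}
As in the kernel method for lattice paths \cite{bf}, we expand in $w=z^{1/b}$.

\begin{lemma}\label{l6}
For small $w>0$, the functions $\xi$, $u$ and $\sigma_j$ are convergent power series in $w$.
Moreover, with $c_0=\kappa(0)^{1/b}$,
\[
\xi=c_0w+O(w^2),\qquad \sigma_j=(c_0w)^{b-1-j}(1+O(w)).
\]
\end{lemma}
\begin{proof}
Since $X(0)$ is nilpotent, $\xi\to0$ as $z\to0$. The implicit function theorem applied to
$\xi=w\kappa(\xi)^{1/b}$ gives the claim for $\xi$. Next, $uL=0$, where
$L=z^{-1}(\xi^bI-\sum_j\xi^jG_j)$. As $G_j=zA_{b,j}+O(z^2)$, the matrix $L$ is analytic in
$w$, with value $\kappa(0)I-S_b(C)$ at $w=0$. The adjugate of that value is a positive matrix
by the Perron--Frobenius theorem. So for small $w$ the vector $u$ is a normalized row of
$\operatorname{adj}L$, and is analytic. Finally, $v_{j-1}=\xi v_j-uG_j$ shows that all $v_j$
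are analytic, with $v_j\be=\xi^{b-1-j}+O(w^b)$.
\end{proof}

\section{Traffic intensity and full-batch service time}\label{sec4}
The right sides of \eqref{shift} are unknown. However, they are all combinations of the same
$m$ entries of $u$, with coefficients that are series in $w^b$. With enough batch sizes, this
leaves only one possibility for $\xi$.

Let $d$ be the dimension of the span in $\mathbb R^m$ of the vectors
$\beta_\br(b-1,\cdot)$, over all words starting with $b-1$. It measures how well the future
record distinguishes the phases, and $1\le d\le m$.

\begin{theorem}\label{t1}
Let two queues, with $m$ and $\tilde m$ phases, have the same regular record. Suppose that
\[
b-a+1\ge m+\tilde m+2,
\]
or more generally that $b-a+1\ge m+\tilde m+3-d$. Then $\kappa=\tilde\kappa$ on $[0,1]$, and
$\rho=\tilde\rho$. If the two queues have the same D-MAP, then $V_b$ and $\tilde V_b$ have
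the same law.
\end{theorem}
\begin{proof}
The hypothesis implies $b\ge a+2$. Let $\mathbb L$ be the field of meromorphic germs at
$w=0$, and let $\mathbb K$ be the subfield of germs in $z=w^b$. Let $\mathcal U$ and
$\tilde{\mathcal U}$ be the $\mathbb K$-spans in $\mathbb L$ of the entries of $u$ and of
$\tilde u$.

For a word starting with $b-1$, Lemma~\ref{l5} gives
\[
u\,\beta_\br(b-1,\cdot)=\tilde u\,\tilde\beta_\br(b-1,\cdot)\in\tilde{\mathcal U}.
\]
Complete $d$ independent vectors $\beta_\br(b-1,\cdot)$ to a basis of $\mathbb R^m$. This
shows that
\[
\dim_{\mathbb K}(\mathcal U+\tilde{\mathcal U})\le\tilde m+m-d .
\]

The entries of $g_j$ and $\tilde g_j$ lie in $\mathbb K$, and $\sigma_j=\tilde\sigma_j$ for
$j\ge a$. Subtracting the two versions of \eqref{shift} gives
\[
(\xi-\tilde\xi)\sigma_j=ug_j-\tilde u\tilde g_j\in\mathcal U+\tilde{\mathcal U},
\qquad a+1\le j\le b-1 .
\]
By Lemma~\ref{l6}, the orders of vanishing of the $\sigma_j$ are distinct modulo $b$. So the
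$\sigma_j$ are linearly independent over $\mathbb K$. If $\xi\ne\tilde\xi$ in $\mathbb L$, it
follows that $b-a-1\le m+\tilde m-d$, contrary to the hypothesis.

Thus $\xi=\tilde\xi$ for small $z$. By \eqref{root}, $\kappa=\tilde\kappa$ on an interval, and
hence on $[0,1]$. The remaining claims follow from \eqref{rho} and the sentence after it.
\end{proof}

\section{Some special cases}\label{sec5}
\subsection{D-$MAP/G^{(a,b)}/1$ queue}
When service does not depend on the batch size, no bound on the number of phases is needed.
In fact only the two largest sizes have to agree.

\begin{theorem}\label{t2}
Let $b\ge a+2$, and let two queues have the same regular record. Suppose that, in each of
them, $V_{b-1}$ and $V_b$ have the same law. Then the conclusions of Theorem~\ref{t1} hold,
whatever $m$ and $\tilde m$ are.
\end{theorem}
\begin{proof}
By \eqref{rec} and $A_b=A_{b-1}$, we have $g_{b-1}=H_b\one=z\sum_nA_{b-1,n}H_n\one$. The last
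sum generates the number of full batches that follow a batch of size $b-1$. Let $\br(k,r)$ be
the word consisting of $b-1$, then $k$ letters $b$, then $r$. For $0<z<1$,
\[
ug_{b-1}=\sum_{k\ge0}z^{k+1}\sum_{r=a}^{b-1}v\beta_{\br(k,r)} .
\]
By Lemma~\ref{l5}, this is the same for both queues. Since $\sigma_{b-1}>0$, equation
\eqref{last} gives $\xi=\tilde\xi$, and we conclude as in Theorem~\ref{t1}.
\end{proof}

\subsection{$Geo/G_n^{(a,b)}/1$ queue}
Here $m=1$, $D=p\in(0,1)$ and $C=q=1-p$, so that $\kappa(x)=S_b(q+px)$.

\begin{theorem}\label{t3}
Let $b\ge a+2$. Two queues with Bernoulli arrivals and the same regular record have the same
arrival rate $p$ and the same law of $V_b$.
\end{theorem}
\begin{proof}
Regard $\xi$ as a power series in $w$, and put $\xi_k=\xi(\omega^kw)$ with
$\omega=\exp(2\pi\ii/b)$. The polynomial $x^b-\sum_jG_j(w^b)x^j$ vanishes at $x=\xi(w)$
identically in $w$. For small $w\neq0$, its roots are therefore the $b$ distinct numbers
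$\xi_k$. Setting $x=1$ and using \eqref{last} with $u=1$, we obtain
\[
\sigma_{b-1}=\prod_{k=1}^{b-1}(1-\xi_k).
\]
Write $\log(1-\xi)=\sum_{n\ge1}l_nw^n$. Then
\[
\log\sigma_{b-1}=(b-1)\sum_{b\mid n}l_nw^n-\sum_{b\nmid n}l_nw^n .
\]
So $\sigma_{b-1}$ determines every $l_n$, hence $\xi$, and hence $\kappa$.

Thus $S_b(q+px)=\tilde S_b(\tilde q+\tilde px)$ on $[0,1]$. Suppose that $p<\tilde p$. The
identity continues analytically down to $x_0=-\tilde q/\tilde p$. The right side vanishes
there because $\tilde V_b\ge1$. The left side is positive because $0<q+px_0<1$. This is a
contradiction, so by symmetry $p=\tilde p$. Then $S_b=\tilde S_b$.
\end{proof}

The same roots describe the rest of the record. For $r<b$, let $F_r(z;x)$ be the polynomial
in $x$ whose coefficient vector is $\sum_nA_{r,n}H_n(z)$. The eigenvector computation in
Lemma~\ref{l1} gives, for small $z>0$,
\begin{equation}\label{interp}
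F_r(z;\xi_k)=A_r(\xi_k),\qquad 0\le k<b .
\end{equation}
These $b$ values determine $F_r(z;\cdot)$, whose degree is less than $b$. The queue is empty
whenever a partial batch starts. Hence, if all sizes occur, knowing the law of the record is
equivalent to knowing
\begin{equation}\label{data}
F_r(z;1)\quad\text{and}\quad[x^j]F_r(z;x),\qquad a<j<b,\quad a\le r<b .
\end{equation}

\subsection{Negative binomial service of full batches}
We keep Bernoulli arrivals and turn to the partial batches. A partial batch served in at most
$a$ slots is always followed by a batch of size $a$. So for $r<b$, the record can determine
at most the law of $\max(V_r,a)$. Whether it does so depends on the \emph{full} batches. Let
\[
S_b(y)=\Big(\frac{(1-\theta)y}{1-\theta y}\Big)^N,\qquad 0\le\theta<1,\quad N=1,2,\dots.
\]
This includes geometric service ($N=1$) and deterministic service ($\theta=0$).

\begin{theorem}\label{t4}
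Let $b\ge a+2$. Consider a Bernoulli queue with this $S_b$ that satisfies the hypotheses of
Lemma~\ref{l3}.
\begin{itemize}
\item[(i)] Let $N\ge a$. Another Bernoulli queue has the same record if and only if it has
the same $p$, the same law of $V_b$, and the same law of $\max(V_r,a)$ for every $r<b$.
\item[(ii)] Let $N<a$. If $r<b$ and $\Pr(V_r=k)>0$ for $1\le k\le b+N+1$, then the law of
$\max(V_r,a)$ can be changed without changing the record.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{t3}, we need only compare queues with the same $p$ and $S_b$. All sizes
occur, because some partial batch can see $b$ arrivals, and hence also any smaller number.
Use the variable $y=q+px$, and put
\[
Z(y)=\frac{x^b}{\kappa(x)}=c\,\frac{(y-q)^b(1-\theta y)^N}{y^N},\qquad
\Phi(y)=\frac{S_r(y)-\tilde S_r(y)}{1-y}.
\]
By \eqref{data}, the records agree exactly when each $F_r-\tilde F_r$ has degree at most $a$
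and vanishes at $1$. By \eqref{interp}, this means that for each $r<b$,
\begin{equation}\label{kernel}
\Phi(y)=h_{Z(y)}(y)\quad\text{near }y=q,
\end{equation}
where $h_z$ is a polynomial of degree less than $a$ whose coefficients are analytic at $z=0$.

For (ii), take $\Phi(y)=\varepsilon\{(y-q)^b(1-\theta y)^N-(-q)^b\}$. It is a linear
combination of $Zy^N$ and $1$, so it satisfies \eqref{kernel}. The polynomial $(1-y)\Phi$
vanishes at $0$ and $1$, and its degree lies between $b+1$ and $b+N+1$. For small
$\varepsilon\ne0$, the function $S_r-(1-y)\Phi$ is the required generating function.

For (i), sufficiency is the case where $h_z$ does not depend on $z$. For necessity we show
that no other case occurs. Put $y_*=q+p\xi(\zeta)$ and $\Delta=\{|y|<y_*\}$. By
Lemmas~\ref{l1} and \ref{l3}, $y_*$ maximizes $Z$ on $(q,1/\theta)$, and $Z(y_*)=\zeta$. Since
$\rho<1$ gives $Z'(1)>0$, we have $\zeta>1$ and $y_*>1$. Moreover
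$Y(\xi(\zeta))<\infty$ for both queues, so $\Phi$ is analytic in $\Delta$. On each circle
$y=R\exp(\ii\varphi)$ with $q<R\le y_*$, the modulus $|Z|$ is even in $\varphi$ and strictly
increasing on $[0,\pi]$.

\emph{Step 1: $Z$ takes every value at least $a$ times in $\Delta$.} Let $\alpha_R(\varphi)$
be the continuous argument of $Z(R\exp(\ii\varphi))$ with $\alpha_R(0)=0$. Put
$k_1=y_*/(y_*-q)$ and $k_2=1/(1-\theta y_*)$. Both are at least $1$, and $Z'(y_*)=0$ says
that $bk_1=Nk_2$. For $0<\varphi<\pi$,
\[
\alpha_{y_*}(\varphi)=b\psi(k_1)-N\psi(k_2),\qquad
\psi(k)=\arg\{1+k(\exp(\ii\varphi)-1)\}\in(0,\pi).
\]
The derivative $\psi'(k)=\sin\varphi/\{1+2k(k-1)(1-\cos\varphi)\}$ is positive and decreasing
for $k\ge1$, and $\psi'(1)<\psi(1)$. So $\psi$ increases and $\psi(k)/k$ decreases on
$[1,\infty)$. If $N\ge b$, then $k_2\le k_1$ and $\alpha_{y_*}\le0$. If $N<b$, then $k_2>k_1$
and $\alpha_{y_*}<(b-N)\pi$. Hence $\alpha_{y_*}<(b-a)\pi$ on $[0,\pi]$, except at
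$\varphi=\pi$ when $N=a$.

The values $0$ and $\infty$ are taken $b$ and $N$ times. Fix any other value $z$. Choose $R$
slightly below $y_*$ with no root of $Z=z$ on $|y|=R$, and count the roots in $|y|<R$ by the
argument principle. There are $b$ of them if $|z|<Z(R)$, and $N$ if $|z|>|Z(-R)|$. Otherwise
$|z|=|Z(R\exp(\ii\varphi_0))|$ for some $\varphi_0\in[0,\pi]$. The count is then $b$ minus
the net number of anticlockwise crossings of the segment $[0,z]$ by the image of the arc
$|\varphi|\le\varphi_0$. The argument changes by $2\alpha_R(\varphi_0)$ along this arc. So
there are at least $a$ roots whenever $\alpha_R(\varphi_0)<(b-a)\pi$.

By continuity in $R$, this covers every case except $N=a$ with $|z|\ge|Z(-y_*)|$. In that
case
\[
R\frac{d}{dR}\log|Z(-R)|\Big|_{R=y_*}=bk_1\Big(\frac1{2k_1-1}-\frac1{2k_2-1}\Big)>0 .
\]
Hence $|Z(-R)|<|z|$, and there are $N=a$ roots.

\emph{Step 2: $U_K=\{y\in\Delta:|Z(y)|<K\}$ is connected for every $K>0$.} By the minimum
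modulus principle, each component either contains the only zero $q$, or has a boundary point
on $|y|=y_*$ at which $|Z|<K$. The points of that circle with $|Z|<K$, if there are any, form
a connected set through $y_*$. The points of $\Delta$ close to this set lie in one component.
That component contains $[q,y_*)$, because $0\le Z\le\zeta<K$ there. So every component
contains $q$.

\emph{Step 3: $h_z$ does not depend on $z$.} Let $K$ be the smallest radius of convergence of
its coefficients. By Step 2, \eqref{kernel} holds on $U_K$. Suppose that $K<\infty$, and let
$|z_1|=K$. By Step 1, some circle in $\Delta$ encloses $n\ge a$ roots of $Z=z_1$ and passes
through none. For $z$ near $z_1$, the Hermite interpolation polynomial of $\Phi$ at the $n$
enclosed roots of $Z=z$ depends analytically on $z$. When $|z|<K$ and these roots are simple,
it equals $h_z$. So $h_z$ continues analytically across every point of $|z|=K$, which is
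impossible. Thus $K=\infty$.

Interpolating in the same way at the $N\ge a$ roots near $y=0$ shows that $h_z$ is analytic
at $z=\infty$. By Liouville's theorem it is constant in $z$. Therefore $S_r-\tilde S_r$ is a
polynomial of degree at most $a$, as required.
\end{proof}

\section{Performance measures}\label{sec6}
The following measures are determined by the record within the classes indicated.
\begin{itemize}
\item Under Theorem~\ref{t1} or \ref{t2}: the traffic intensity $\rho$. If the D-MAP is
known, also the maximal throughput $b/\E V_b$.
\item Under Theorem~\ref{t3}: $\rho$, $\lambda=p$ and $b/\E V_b$. The mean time between
departures, $\E B_0/p$ slots, is therefore determined although no time is observed.
\item Under Theorem~\ref{t4}(i), among queues whose services all last at least $a$ slots:
the entire model. This gives the joint distributions of \cite{gkpb}, the mean queue length,
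the mean waiting time and the idle probability. For $a=1$, both this restriction and the
condition $N\ge a$ hold automatically.
\end{itemize}

\section{Examples}\label{sec7}
\begin{example}
Two batch sizes determine neither the arrival rate nor the traffic intensity.
\end{example}
\noindent Let $a=b-1$. Start from a stable Bernoulli queue in which both sizes have the
geometric service time $\mathrm{Geo}(\mu)$ on $\{1,2,\dots\}$, with $0<\mu<1$. Write
$A=A_a=A_b$. For $0\le\varepsilon\le1-\mu$, define a second queue by
\[
\tilde p=\frac{p}{1-q\varepsilon},\qquad
\tilde V_r=\mathrm{Geo}\Big(\frac{\mu}{1-\varepsilon}\Big)+\mathrm{Bin}(r,\varepsilon),
\qquad r=b-1,\,b,
\]
with independent summands. Then
$1-\tilde\rho=(1-\rho)(1-\varepsilon)/(1-q\varepsilon)$. So these queues are stable and have
distinct traffic intensities. All of them satisfy the hypotheses of Lemma~\ref{l3}.

Put $\ell(x)=1-\varepsilon+\varepsilon(\tilde q+\tilde px)$. Then
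$(\tilde q+\tilde px)/\ell=q+px/\ell$, which gives $\tilde A_r(x)=\ell^rA(x/\ell)$. In
particular, $x\mapsto x/\ell(x)$ maps the $b$ small roots of $x^b=z\tilde A_b(x)$ to those of
$x^b=zA(x)$. The function $\ell^{b-1}F_a(z;x/\ell)$ is a polynomial in $x$ of degree less
than $b$, so by \eqref{interp} it equals $\tilde F_a(z;x)$. Since $\ell(1)=1$, we get
$\tilde F_a(z;1)=F_a(z;1)$. By \eqref{data}, all these queues have the same record.

For $(a,b)=(1,2)$ and $p=\mu=1/2$, three members of the family are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\varepsilon$&$\tilde p$&$\tilde V_r$&$\tilde\rho$&$[z^0]\,t$&$[z^1]\,t$\\\hline
$0$&$1/2$&$\mathrm{Geo}(1/2)$&$1/2$&$7/9$&$32/243$\\
$1/4$&$4/7$&$\mathrm{Geo}(2/3)+\mathrm{Bin}(r,1/4)$&$4/7$&$7/9$&$32/243$\\
$1/2$&$2/3$&$1+\mathrm{Bin}(r,1/2)$&$2/3$&$7/9$&$32/243$\\\hline
\end{tabular}
\end{center}

\begin{example}
Slow partial batches can make the batch sizes independent.
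\end{example}
\noindent Take Bernoulli arrivals, $b=a+2$ and $V_b=\mathrm{Geo}(\mu)$, with $0<\mu<1$ and
$\rho<1$. Let $Z$ be as in Theorem~\ref{t4}, with $N=1$ and $\theta=1-\mu$. On $(q,1/\theta)$
it rises to a maximum $z_*>1$ and then falls to $0$. For $1<z_1<z_*$, the equation $Z=z_1$
has two roots $1<y_1<y_2$ in this interval. Give every partial batch the generating function
\[
S_r(y)=y\,\frac{(y_1-1)(y_2-1)}{(y_1-y)(y_2-y)} .
\]
Then $P=(z_1-Z)S_r$ is a polynomial of degree $b-1$, and \eqref{interp} gives
$F_r(z;x)=P(q+px)/(z_1-z)$. Run lengths are therefore geometric, and independent of the
partial batches on either side. The $B_k$ are independent and identically distributed, with
$\Pr(B_k=b)=1/z_1$, although the queue is unbounded.

The law of this record has two parameters. They depend continuously on $(p,\mu,z_1)$, which
ranges over an open subset of $\mathbb R^3$. By invariance of domain, two different triples
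give the same record. They share $z_1$, so they differ in $(p,\mu)$. Thus Theorem~\ref{t3}
fails without regularity.

\section{Conclusion}
We have shown that a regular record of a D-$MAP/G_n^{(a,b)}/1$ queue with primitive $C$
determines the traffic intensity when the service rule allows enough batch sizes. If the
arrival process is known, it also determines the service-time distribution of a full batch.
For Bernoulli arrivals the least sufficient number of sizes is exactly three. For at most $m$
phases and arbitrary dependence on the batch size, $2m+2$ sizes suffice; we do not know
whether this number must grow with $m$. The proofs rest on analytic continuation, so they
establish identifiability but give no rate of estimation from a finite record.

\end{document}
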